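\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\base}{\mathcal{K}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\lines}{\mathcal{L}}
\newcommand{\subhead}[1]{\medskip\noindent\textbf{#1}}

\title{BOA without Exchanges: A Short Optimality Proof\\ for Homogeneous GPUs with Free Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer who trains models on rented GPUs wants a low average job completion time (JCT) within a time-average budget. Li, Zhu, Mukhopadhyay, Harchol-Balter and Berg study this problem for identical GPUs, free rescaling, continuous non-decreasing concave speedup functions, and workloads with long-run averages. Their main theorem says that Budget-Optimal Allocation (BOA) is optimal and can be computed by convex optimization. BOA gives each job a fixed number of GPUs in each epoch, and it is defined whenever the optimization problem for these numbers has a solution.

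We give a simpler proof of this theorem under the same assumptions. Any line lying above a speedup function yields, by integration, a linear inequality between the work, running time and GPU-hours of an arbitrary policy. These inequalities prove both the optimality of BOA and the convexity of its optimization problem. The proof modifies no schedule, differentiates no function, and does not assume that an optimal policy exists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A training job in the cloud can be spread over many rented GPUs. More GPUs finish the job sooner, but with diminishing returns, so speed is paid for in GPU-hours. The \emph{GPU rental problem}~\cite{rent,boa} asks how to serve a stream of such jobs with the least average job completion time (JCT), given a limit on long-run spending.

The main theorem of Li et al.~\cite[Theorems 4.5 and A.1]{boa} answers this question when GPUs are identical, speedups are concave and rescaling is free. It suffices to start each job on arrival and give it a number of GPUs, its \emph{width}, determined by its class and current epoch. The policy that uses the best such widths is called Budget-Optimal Allocation (BOA).

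\subhead{Why optimality takes work to prove.}
A competing policy may pause jobs, vary their allocations continuously, and know the future. Moreover, the objective is an average over jobs, while the budget is an average over time. A proof has to exclude any gain from pushing spending into the future.

\subhead{The existing proof repairs a policy piece by piece.}
The proof in~\cite{boa} starts from an optimal policy. One exchange argument removes queueing, and a second equalizes pairs of allocations. The fixed-width policies that remain are then evaluated. Finally, a separate calculation with second derivatives shows that choosing the widths is a convex problem.

\subhead{Our solution: pool the jobs.}
Suppose that a speedup function satisfies $s(k)\le\alpha+\beta k$ for every allocation $k$. Integrating over all the service received by jobs with this speedup function gives
\[
\text{work}\ \le\ \alpha\cdot(\text{running time})+\beta\cdot(\text{GPU-hours}),
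\]
whatever the policy. These inequalities cut out a region of the plane whose coordinates are running time and GPU-hours per unit of work. The region is closed, so it contains long-run limits. It is convex, which makes the optimization problem convex. Fixed widths trace its efficient boundary, which makes BOA optimal.

\subhead{Contributions.}
The theorem is due to Li et al.; our contribution is the proof. All our statements concern the model of Section~\ref{sec:model} and a budget that some fixed-width policy meets.
\begin{itemize}
\item We derive optimality and convexity from one family of linear inequalities (Section~\ref{sec:boa} and Appendix~\ref{app:proof}). The only outside facts used are that a concave function has a supporting line at each interior point and that a bounded sequence has a convergent subsequence.
\item The same argument covers non-smooth speedups, speedups with linear growth, and the smallest feasible budget, with no separate cases. One further paragraph extends it to competitors whose average JCT does not converge (Appendix~\ref{app:liminf}).
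\end{itemize}

\section{Background and Prior Work}
\label{sec:prior}

Three approaches bear on our proof.

\subhead{Approach 1: Exchange arguments.}
Li, Berg, Mukhopadhyay and Harchol-Balter~\cite{rent} introduced the exchange proof for jobs with one epoch, and~\cite{boa} extends it to several epochs and minimum allocations. Li, Harchol-Balter and Berg~\cite{cam} quote the one-epoch theorem, with the same reasoning, as a lower bound for fixed-size clusters. We know of no other proof.

Carrying out this proof in full takes more than is written in these papers. It needs an optimal policy to start from. Each exchange alters at most two jobs and so cannot move a long-run average, which means that infinitely many exchanges must be controlled. The equality of time-average and per-job spending is stated without derivation~\cite[Lemma A.5(a)]{boa}. The convexity calculation differentiates the inverse speedup function twice, although the model allows corners. Our proof avoids the first, second and fourth issues and supplies the missing derivation. We keep three ideas from~\cite{rent,boa}: working on one sample path, using the time-averaged allocation as a width, and the variable $z=1/s(k)$.

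\subhead{Approach 2: Achievable regions.}
It is a classical method to find constraints that every policy obeys, optimize over them, and then realize the optimum; see Dacre, Glazebrook and Ni\~no-Mora~\cite{dgn}. Our proof is an instance of it. Ghanbarian et al.~\cite{moldable} likewise bound performance by a static optimization problem, for moldable jobs in a loss system. The geometry is also known. Our region is a perspective transform of the area under the speedup curve~\cite[Section 2.3.3]{bv}, and Jansen and Zhang~\cite{jz} showed, for makespan scheduling, that concave speedup makes a task's processor-hours convex in its running time.

\subhead{Approach 3: Sample-path accounting.}
To compare job averages with time averages, we use the fact that each term of a sequence with convergent averages is negligible next to the running total. This device comes from the sample-path proofs of Little's law and its generalizations~\cite{stidham,hs}. We prove the form we need as Lemma~\ref{lem:max}.

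\section{Our Model}
\label{sec:model}

We use the model of~\cite{boa} with homogeneous GPUs and no rescaling overhead.

\subhead{Training jobs.}
There are finitely many job classes. A class-$i$ job passes in order through finitely many epochs $j$, each with its own amount of work. At any time the job either waits, making no progress, or \emph{runs} on a real number $k\ge\base_i>0$ of GPUs. While running in epoch $j$, it completes work at rate $s_{ij}(k)$.

\subhead{Arrival process and load.}
Jobs are numbered in order of arrival. Let $n(t)$ count the arrivals in $[0,t]$, and let $W_{ij}(t)$ be the total epoch-$j$ work of the class-$i$ jobs among them. The total arrival rate is $\lambda\in(0,\infty)$. The \emph{load} $\rho_{ij}=\lambda_i\E[X_{ij}]<\infty$ is the arrival rate of class $i$ times its mean work in epoch $j$.

\subhead{Cost and performance.}
A policy chooses each job's allocation as a measurable function of time, and it rents a number $K(t)$ of GPUs that is at least the total allocation. The JCT $T_m$ of job $m$ is the time from its arrival to its completion, or $\infty$ if it never completes. The average JCT and the time-average cost are
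\[
\E[T]=\lim_{t\to\infty}\frac1{n(t)}\sum_{m\le n(t)}T_m,
\qquad
\bar K=\limsup_{t\to\infty}\frac1t\int_0^tK(u)\,du .
\]
The goal is to minimize $\E[T]$ subject to $\bar K\le b$. In~\cite{boa} both quantities are limits. If the first limit does not exist, we read it as a lower limit.

\subhead{Modeling assumptions.}
We use three assumptions from~\cite{boa}. First, the workload has long-run averages: with probability one,
\begin{equation}
\label{eq:avg}
n(t)/t\to\lambda
\qquad\text{and}\qquad
W_{ij}(t)/t\to\rho_{ij}\quad\text{for all }i,j.
\end{equation}
No independence is required. Second, every $s_{ij}:[\base_i,\infty)\to(0,\infty)$ is continuous, non-decreasing and concave. Third, any number of GPUs can be rented at any time.

\section{Budget-Optimal Allocation}
\label{sec:boa}

For each class and epoch, we summarize a policy by two numbers: the running time $z$ and the GPU-hours $g$ that it spends per unit of work. A constant allocation $k$ gives $(z,g)=(1/s_{ij}(k),\,k/s_{ij}(k))$. The proof rests on two facts about these pairs.

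\begin{lemma}[Pooling; informal version of Lemma~\ref{lem:pool}]
However a finite set of jobs is served, its pair $(z,g)$ lies in a closed convex region that depends only on the speedup function.
\end{lemma}

This is the inequality of Section~\ref{sec:intro} divided by the work. Waiting enters neither coordinate, so queueing needs no separate treatment.

\begin{lemma}[One width suffices; informal version of Lemma~\ref{lem:width}]
Every point of the region with $z>0$ is matched or improved, in both coordinates, by the constant allocation $k=g/z$.
\end{lemma}

This holds because a concave function is the lower envelope of the lines above it.

\begin{definition}[Fixed-width policies and BOA~\cite{boa}]
The \emph{fixed-width} policy with widths $k=\{k_{ij}\}$ starts every job on arrival, runs epoch $j$ of each class-$i$ job on $k_{ij}$ GPUs, and rents only the GPUs in use. \emph{BOA} is a fixed-width policy whose widths solve
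\begin{equation}
\label{eq:P}
\begin{aligned}
&\min_{k}&&J(k):=\frac1\lambda\sum_{i,j}\frac{\rho_{ij}}{s_{ij}(k_{ij})}\\
&\text{subject to}&&B(k):=\sum_{i,j}\frac{\rho_{ij}\,k_{ij}}{s_{ij}(k_{ij})}\le b,\qquad k_{ij}\ge\base_i .
\end{aligned}
\end{equation}
\end{definition}

For $y$ in the range of $s_{ij}$, let $s_{ij}^{-1}(y)$ be the smallest $k$ with $s_{ij}(k)=y$. Let $I_{ij}$ be the range of $1/s_{ij}$, which is an interval.

\begin{theorem}[Optimality of BOA; Li et al.~\cite{boa}]
\label{thm:main}
Consider homogeneous GPUs without rescaling overhead, under the assumptions of Section~\ref{sec:model}. Suppose that Problem~\eqref{eq:P} is feasible, and let $J^*$ be its infimum.
\begin{enumerate}
\item[(i)] On every sample path satisfying~\eqref{eq:avg}, the fixed-width policy with widths $k$ has $\E[T]=J(k)$ and $\bar K=B(k)$, both as true limits.
\item[(ii)] On every such path, each policy with $\bar K\le b$, online or offline, has $\E[T]\ge J^*$.
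\item[(iii)] The change of variables $z_{ij}=1/s_{ij}(k_{ij})$, $k_{ij}=s_{ij}^{-1}(1/z_{ij})$ turns~\eqref{eq:P} into the equivalent convex problem
\begin{equation}
\label{eq:C}
\min_{z_{ij}\in I_{ij}}\ \frac1\lambda\sum_{i,j}\rho_{ij}z_{ij}
\qquad\text{subject to}\qquad
\sum_{i,j}\rho_{ij}\,z_{ij}\,s_{ij}^{-1}(1/z_{ij})\le b .
\end{equation}
\end{enumerate}
In particular, whenever~\eqref{eq:P} has a solution, BOA is almost surely optimal among all policies and can be computed by solving~\eqref{eq:C}.
\end{theorem}

The definition of BOA, here and in~\cite{boa}, presupposes that~\eqref{eq:P} has a solution. A feasible instance may have none, for example when $s(k)=k$. In that case (i) and (ii) show that fixed-width policies come arbitrarily close to the optimum.

\subhead{Where the simplification comes from.}
Table~\ref{tab:compare} compares the two proofs. The saving comes from recording only totals. Totals ignore when service takes place and how it is divided among jobs, and those are the features that the exchange arguments have to repair. Appendix~\ref{app:proof} gives the complete proof.

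\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Step in~\cite{boa} & Replacement \\
\midrule
Start from an optimal policy & Not needed \\
Remove queueing (Lemma A.3 there) & Not needed \\
Equalize pairs of allocations (Lemma A.4 there) & Integrate a line; take a limit point \\
Differentiate twice (Theorem A.7 there) & The same region is convex \\
\bottomrule
\end{tabular}
\caption{The two proofs compared. Both also evaluate fixed-width policies.}
\label{tab:compare}
\end{table}

\section{Conclusion}

For homogeneous GPUs with free rescaling, the optimality of BOA and the convexity of its optimization problem have one cause: every policy obeys the linear inequalities given by the lines above the concave speedup functions. The structural properties in~\cite{boa} become consequences. When~\eqref{eq:P} has a solution, some optimal policy never queues and has fixed widths. This cannot be said of every optimal policy, since delaying one job changes neither long-run average. We have not treated the heterogeneous clusters or rescaling overheads also studied in~\cite{boa}.

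\appendix

\section{Proof on a single sample path}
\label{app:proof}

\subsection{Well-behaved paths and the achievable region}

Following~\cite{boa}, call a sample path \emph{well-behaved} if it satisfies~\eqref{eq:avg}. Fix such a path. Policies may depend on the whole of it.

Let $\lines_{ij}$ be the set of pairs $(\alpha,\beta)$ such that $s_{ij}(k)\le\alpha+\beta k$ for all $k\ge\base_i$. Then
\begin{equation}
\label{eq:env}
s_{ij}(k)=\inf_{(\alpha,\beta)\in\lines_{ij}}(\alpha+\beta k)\qquad\text{for all }k\ge\base_i .
\end{equation}
Indeed, for $k>\base_i$ a supporting line at $k$ attains the infimum. That line has non-negative slope, so its value at $\base_i$ is at most $s_{ij}(k)$. Letting $k\downarrow\base_i$ gives the endpoint case.

\begin{definition}[Achievable region]
\[
\reg_{ij}=\bigl\{(z,g):\ z\ge0,\ \ g\ge\base_i z,\ \ \alpha z+\beta g\ge1\ \text{ for all }(\alpha,\beta)\in\lines_{ij}\bigr\}.
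\]
\end{definition}

As an intersection of closed half-planes, $\reg_{ij}$ is closed and convex.

\subsection{Structural lemmas}

\begin{lemma}[Pooling]
\label{lem:pool}
Suppose that finitely many class-$i$ jobs, while in epoch $j$, complete total work $w>0$ in total running time $\tau<\infty$ using $G<\infty$ GPU-hours. Then $(\tau/w,\,G/w)\in\reg_{ij}$. In particular, $(1/s_{ij}(k),\,k/s_{ij}(k))\in\reg_{ij}$ for every $k\ge\base_i$.
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)\in\lines_{ij}$. Whenever one of the jobs runs, its allocation $k$ satisfies $\base_i\le k$ and $s_{ij}(k)\le\alpha+\beta k$. Integrating over its running time in epoch $j$ and summing over the jobs gives $\base_i\tau\le G$ and $w\le\alpha\tau+\beta G$. Divide by $w$. The last claim is the case of one job with a constant allocation.
\end{proof}

\begin{lemma}[One width suffices]
\label{lem:width}
If $(z,g)\in\reg_{ij}$ and $z>0$, then $k=g/z$ satisfies
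\[
k\ge\base_i,\qquad 1/s_{ij}(k)\le z,\qquad k/s_{ij}(k)\le g .
\]
\end{lemma}

\begin{proof}
Dividing the inequalities that define $\reg_{ij}$ by $z$ gives $k\ge\base_i$ and $\alpha+\beta k\ge1/z$ for all $(\alpha,\beta)\in\lines_{ij}$. By~\eqref{eq:env}, $s_{ij}(k)\ge1/z$. Hence also $k/s_{ij}(k)\le kz=g$.
\end{proof}

\subsection{Performance and cost of fixed-width policies}

\begin{lemma}[No dominant job]
\label{lem:max}
If $y_m\ge0$ and $S(t):=\sum_{m\le n(t)}y_m=ct+o(t)$ with $c<\infty$, then $\max_{m\le n(t)}y_m=o(t)$.
\end{lemma}

\begin{proof}
If job $m$ arrives at time $a_m$, then $y_m\le S(a_m)-S(a_m-1)=o(a_m)$. So for each $\varepsilon>0$, all but finitely many jobs have $y_m\le\varepsilon a_m$, and $a_m\le t$ for $m\le n(t)$.
\end{proof}

In particular, under any policy whose average JCT converges to a finite limit,
\begin{equation}
\label{eq:h}
h(t):=\max_{m\le n(t)}T_m=o(t).
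\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The JCTs of the jobs that arrive by time $t$ sum to $\sum_{i,j}W_{ij}(t)/s_{ij}(k_{ij})$, so $\E[T]=J(k)$ by~\eqref{eq:avg}. Over their lifetimes these jobs use
\[
U(t)=\sum_{i,j}\frac{W_{ij}(t)\,k_{ij}}{s_{ij}(k_{ij})}=B(k)\,t+o(t)
\]
GPU-hours. Every job that arrives by $t-h(t)$ is complete at $t$, so
$U(t-h(t))\le\int_0^tK(u)\,du\le U(t)$.
Divide by $t$ and apply~\eqref{eq:h}.
\end{proof}

\subsection{Optimality of BOA, offline and online}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take a policy with $\bar K\le b$ and $\E[T]<\infty$. As in~\cite{boa}, let $\E[T]$ be a true limit; Appendix~\ref{app:liminf} removes this condition. Pairs $(i,j)$ with zero load do not affect~\eqref{eq:P}, so we consider only those with $\rho_{ij}>0$.

The jobs that arrive by time $t$ are all complete at $t+h(t)$. For large $t$, let $z_{ij}(t)$ and $g_{ij}(t)$ be their running time and GPU-hours in class $i$ and epoch $j$, divided by $W_{ij}(t)$. A job runs for no longer than its JCT, and every allocated GPU is rented. Therefore
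\begin{equation}
\label{eq:totals}
\begin{aligned}
\sum_{i,j}W_{ij}(t)\,z_{ij}(t)&\le\sum_{m\le n(t)}T_m=\lambda\E[T]\,t+o(t),\\
\sum_{i,j}W_{ij}(t)\,g_{ij}(t)&\le\int_0^{t+h(t)}K(u)\,du\le bt+o(t),
\end{aligned}
\end{equation}
where the last step uses~\eqref{eq:h}. By Lemma~\ref{lem:pool}, $(z_{ij}(t),g_{ij}(t))\in\reg_{ij}$. Since $W_{ij}(t)/t\to\rho_{ij}>0$, these points are bounded by~\eqref{eq:totals}. Along some sequence $t\to\infty$ they all converge, to points $(z_{ij},g_{ij})\in\reg_{ij}$ with
\[
\frac1\lambda\sum_{i,j}\rho_{ij}z_{ij}\le\E[T],
\qquad
\sum_{i,j}\rho_{ij}g_{ij}\le b .
\]

Some $z_{ij}$ might be zero, so we average before applying Lemma~\ref{lem:width}. Let $k$ be feasible for~\eqref{eq:P}. The midpoint of $(z_{ij},g_{ij})$ and $(1/s_{ij}(k_{ij}),\,k_{ij}/s_{ij}(k_{ij}))$ lies in $\reg_{ij}$ and has a positive first coordinate. Lemma~\ref{lem:width} turns these midpoints into widths $k'$ with
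\[
B(k')\le\frac{b+B(k)}2\le b,
\qquad\text{and hence}\qquad
J^*\le J(k')\le\frac{\E[T]+J(k)}2 .
\]
Taking the infimum over feasible $k$ gives $J^*\le\E[T]$.
\end{proof}

\subhead{The online setting.}
BOA needs only each job's class and current epoch, so it is an online policy. Any online competitor, once its random choices are fixed, is among the policies covered by (ii). Almost every path is well-behaved, so (i) and (ii) show that BOA is optimal almost surely.

\subsection{Translation to a convex problem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Both substitutions preserve the objective, and neither increases the left side of the budget constraint. So they carry feasible points to feasible points and solutions to solutions.

It remains to show that $\varphi(z)=z\,s_{ij}^{-1}(1/z)$ is convex on $I_{ij}$. Let $z\in I_{ij}$. By Lemma~\ref{lem:pool}, $(z,\varphi(z))\in\reg_{ij}$. By Lemma~\ref{lem:width}, every $(z,g)\in\reg_{ij}$ has $s_{ij}(g/z)\ge1/z$, and so $g\ge\varphi(z)$. Thus $\varphi(z)=\min\{g:(z,g)\in\reg_{ij}\}$ is the lower boundary of a convex set, and is convex.
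\end{proof}

\subhead{Weighted JCT.}
For class weights $\omega_i>0$, multiply each class-$i$ JCT and each class-$i$ term of the objectives by $\omega_i$. Since the weights are positive,~\eqref{eq:h} still follows from Lemma~\ref{lem:max}, and the proofs are otherwise unchanged.

\section{Policies whose average JCT does not converge}
\label{app:liminf}

This appendix goes beyond~\cite{boa} by proving Theorem~\ref{thm:main}(ii) when $\E[T]<\infty$ is only a lower limit. Restrict $t$ to a sequence along which the lower limit is attained. Let $x(t)$ be the largest total work of a job that arrives by $t$. By~\eqref{eq:avg} and Lemma~\ref{lem:max}, $x(t)=o(t)$. In place of~\eqref{eq:h}, put
\[
h(t)=\sqrt{t\,(1+x(t))}=o(t).
\]
Among the jobs that arrive by $t$, discard those whose JCT exceeds $h(t)$. The JCTs sum to $O(t)$, so $O(t/h(t))$ jobs are discarded, and their total work is $O(t\,x(t)/h(t))=O(h(t))=o(t)$. The remaining jobs are complete at $t+h(t)$, and their work in class $i$ and epoch $j$ is $\rho_{ij}t+o(t)$. Pooling only these jobs gives~\eqref{eq:totals} with their work in place of $W_{ij}(t)$. The rest of the proof in Appendix~\ref{app:lower} applies unchanged. \qed

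\end{document}
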